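# HOW MANY EPISODES DOES META-LEARNING FOR DOMAIN GENERALIZATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Episodic meta-learning for domain generalization (DG) retrains a learner on subsets of the source domains in order to decide how it should learn. We determine what this computation can buy. Let the number of source domains be random with spread $B$, for example uniform on $\{1,\dots,B\}$. With $M$ episodes and $K$ black-box learning algorithms, where $\ln K\le B$, the minimax regret to the best algorithm is, up to absolute constants,

$$\left(\frac{\min\{u,u^2\}}{B}\right)^{1/3}+\sqrt{\frac{\ln K}{B}},\qquad u=\frac{\ln K}{M}.$$

For fixed $K$, order $B^{1/4}$ episodes are therefore necessary and sufficient for the rate $B^{-1/2}$. For infinite families of algorithms we prove a trichotomy. If the Littlestone dimension is finite, the same law holds up to logarithms. If only the VC dimension is finite, the rate is $B^{-1/3}$ for every number of episodes. Otherwise the regret does not vanish.

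## 1 INTRODUCTION

In domain generalization, a learner receives samples from several source domains and is tested on a new domain (Blanchard et al., 2011). Source domains are scarce, so it is tempting to substitute computation for them. Episodic training does this by repeatedly training on some sources and evaluating on others (Li et al., 2018).

The paper *Discrepancy-Optimal Meta-Learning for Domain Generalization* (Anonymous, n.d.) makes this hope quantitative. It scores an algorithm by its target error, averaged over a random number $N\sim p$ of source domains. From $N_m$ sources it forms $M\approx N_m2^{N_m-1}$ episodes, states a complexity term of order $M^{-1/2}$, and infers a tradeoff between accuracy and computation. Its proof treats the episodes as independent, although they are built from the same samples. The proposed tradeoff is thus left unestablished. How does the best achievable error really depend on $M$?

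We answer this for the same objective, and for all meta-learners that run episodes adaptively and return one of the models they trained. No stability or smoothness is assumed of the underlying algorithms.

A tradeoff does exist. For two algorithms, the minimax regret is of order

$$B^{-1/3}M^{-2/3}+B^{-1/2},$$

where $B$ is the spread of $p$. It initially falls faster than $M^{-1/2}$, and it stops falling at $M\asymp B^{1/4}$. Theorem 1 gives the sharp law for every number of algorithms.

Theorem 2 identifies the families for which more episodes improve the rate. The criterion is finite Littlestone dimension, even though the domains are i.i.d. and only one model is returned. Finite VC dimension, and hence a uniform entropy bound, does not suffice.

## 2 RELATED WORK

**Meta-learning and validation.** The bounds of Baxter (2000) and Maurer (2005) use independent tasks, whereas our episodes reuse one set of sources. This makes the problem one of cross-validation (Arlot & Celisse, 2010). Kearns & Ron (1999) study when leave-one-out estimates fail. Nachum et al. (2025; 2026) prove lower bounds for the $k$-fold risk estimate, including examples in which it is no better than one fold. Luo & Barber (2024) show that black-box tests of an algorithm's risk have little power. These works concern estimation and testing. We study the regret of the returned model under a budget on retraining.

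The closest positive results use forward, or progressive, validation, which retrains on every prefix of the sample (Dawid, 1984; Blum et al., 1999). Sterkenburg & Grünwald (2021) discuss its guarantees for choosing among arbitrary algorithms.

**Online learning.** We use exponential weights and Vovk's (1998) notion of mixability. Our final update is the Prod rule with centered losses (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Sampling only some rounds comes from label-efficient prediction (Cesa-Bianchi et al., 2005). Bhaskara et al. (2023) and Russo et al. (2024) show that queried information about the current round can sharply reduce regret. Here that information is noisy, and it is paid for with training data. For infinite families we use the experts of Ben-David et al. (2009).

## 3 PRELIMINARIES

### 3.1 SET-UP

**Notations.** A domain is a distribution on $\mathcal X\times\{0,1\}$, with $\mathcal X$ infinite. A *domain sample* $z$ consists of $n\ge1$ examples from a domain drawn from an unknown environment $\mathscr P$. The samples $z_1,z_2,\dots$ are i.i.d. Let $\ell(h,z)$ be the fraction of $z$ that the model $h$ misclassifies. Then $\epsilon(h)=\mathbb E\,\ell(h,z)$ is its expected error on a new domain. The symbols $c,C,\asymp$ involve only absolute constants. We make the usual measurability assumptions.

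**Objective.** A learning algorithm $A$ maps a tuple of domain samples to a model. For a distribution $p$ on $\{1,\dots,N_m\}$, the objective of Anonymous (n.d., Eq. 2) is

$$R_p(A)=\mathbb E_{N\sim p}\,\mathbb E\,\epsilon\big(A(z_1,\dots,z_N)\big).$$

**Definition 1. (Spread)** *The distribution $p$ has spread $B\in\mathbb N$ if $\sum_{k\in\mathbb Z}|p(k+1)-p(k)|\le2/B$ and some $B$ consecutive integers carry mass at least $1/12$.*

Our upper bounds use only the first condition, and our lower bounds only the second. The uniform distribution on $B$ consecutive integers has spread $B$.

Every log-concave $p$ has spread $B=\lfloor1/\max p\rfloor$. Indeed, unimodality gives the first condition. The standard deviation is at most $1/\max p\le2B$ (Bobkov et al., 2022), so Chebyshev's inequality puts mass at least $3/4$ on $8B$ consecutive integers.

### 3.2 EPISODIC META-LEARNERS

Let $\mathcal G$ be a known class of functions $\Omega\to\{0,1\}$. An unknown *training routine* $F$ maps a tuple $S$ of domain samples to a feature map $F_S:\mathcal X\to\Omega$. The candidate algorithms are

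$$A_g(S)=g\circ F_S,\qquad g\in\mathcal G.$$

A list of $K$ arbitrary algorithms corresponds to the class $\mathcal G_K$ of coordinate functions on $\Omega=\{0,1\}^K$. In this case $F_S(x)$ lists the $K$ predictions at $x$.

**Definition 2. (Minimax Regret)** *An $M$-episode meta-learner knows $p$ and $\mathcal G$ and receives $z_1,\dots,z_N$, with $N\sim p$. In an episode, it chooses a subsequence $S$ and observes $F_S(x)$ at every input $x$ in $z_1,\dots,z_N$. It runs at most $M$ episodes, adaptively and possibly at random. It then returns $\hat h=A_g(S)$ for some $g\in\mathcal G$ and some chosen $S$. For $1\le M\le\infty$, let*

$$\operatorname{Reg}(\mathcal G,p,M)=\inf_{\text{meta-learners}}\ \sup_{\mathscr P,F}\Big[\mathbb E\,\epsilon(\hat h)-\inf_{g\in\mathcal G}R_p(A_g)\Big].$$

This covers hold-out, $k$-fold and leave-one-domain-out selection, as well as selection over all source/target splits. A final refit counts as one episode. The comparator trains on all $N$ sources, and the meta-learner has no additional data.

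The *Littlestone dimension* of $\mathcal G$ is the largest depth of a complete binary tree with nodes labeled by $\Omega$ that $\mathcal G$ shatters. Shattering means that every root-to-leaf sequence of branch labels is realized by some $g$. This dimension is at least the VC dimension.

## 4 LEARNING GUARANTEES

### 4.1 MINIMAX BOUNDS

For a probability vector $q$ and $r\in[0,1]^K$, define the *mix loss*

$$\Psi_\eta(q,r)=-\frac1\eta\ln\sum_aq_ae^{-\eta r_a},\qquad\Psi_0(q,r)=\langle q,r\rangle .$$

The first lemma says that $m$ held-out domains suffice to attain the mix loss at $\eta\asymp\sqrt m$, with no additive error.

**Lemma 1. (Mixability from Held-out Domains)** *Let $\ell^1,\dots,\ell^m\in[0,1]^K$ be i.i.d. with mean $r$. Put $q^0=q$, $\gamma=1/(2\sqrt m)$ and*

$$q^k_a=q^{k-1}_a\big(1-\gamma(\ell^k_a-\langle q^{k-1},\ell^k\rangle)\big).\tag{1}$$

*Then $q^m$ is a probability vector, and $\mathbb E\langle q^m,r\rangle\le\Psi_\eta(q,r)$ for $0\le\eta\le\sqrt m/4$.* See Appendix B.1.

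The second lemma supplies the noise for our lower bounds. It makes all episodes of nearly full size jointly no more informative than $6m$ test observations.

**Lemma 2. (Shared Noise)** *Let $X$ be finite and $1\le m\le\nu\le|X|$. For each $\mu\in\mathbb R$ there is a random field $V(S,x)$, indexed by $S\subseteq X$ with $\nu-m<|S|\le\nu$ and $x\in X\setminus S$, with two properties.*

*(a) For each $S$, the variables $V(S,x)$ are i.i.d. $\mathcal N(\mu,1)$.*

*(b) If $U\subseteq X$ and $|U|\le\nu$, the collection $\{V(S,x):S\cup\{x\}\subseteq U\}$ can be simulated from one $\mathcal N(\mu,1/(6m))$ observation without knowing $\mu$.* See Appendix B.2.

**Theorem 1. (Episode–Regret Tradeoff)** *Let $p$ have spread $B$, and let $K\ge2$, $\lambda=\ln K$ and $u=\lambda/M$. For all $n\ge1$ and $1\le M\le\infty$,*

$$\operatorname{Reg}(\mathcal G_K,p,M)\asymp\min\left\{1,\ \left(\frac{\min\{u,u^2\}}B\right)^{1/3}+\sqrt{\frac\lambda B}\right\}.\tag{2}$$

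Appendices B.3 and B.4 prove the two directions. The first summand is at most the second exactly when $M\ge(B\lambda)^{1/4}$ or $M\ge\sqrt{B/\lambda}$, which gives the following.

**Corollary 1. (Number of Useful Episodes)** *For $\lambda\le B$, the number of episodes necessary and sufficient for regret $O(\sqrt{\lambda/B})$ is of order*

$$\min\big\{(B\lambda)^{1/4},\ \sqrt{B/\lambda}\big\}\le B^{1/3}.$$

*Any further episodes improve the minimax regret by at most a constant factor.*

The next theorem applies to each class individually.

**Theorem 2. (Trichotomy)** *Let $p$ have spread $B$. Let $\mathcal G$ have VC dimension $d$ and Littlestone dimension $L\ge3$. Write $\operatorname{Reg}=\operatorname{Reg}(\mathcal G,p,M)$. For all $n\ge1$ and $1\le M\le\infty$:*

*(i) If $L<\infty$, then with $\Lambda=L\ln(2B)$,*

$$c\big(B^{-1/3}M^{-2/3}+B^{-1/2}\big)\le\operatorname{Reg}\le C\big(B^{-1/3}(\Lambda/M)^{2/3}+\sqrt{\Lambda/B}\big).$$

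*(ii) If $d<\infty=L$, then $cB^{-1/3}\le\operatorname{Reg}\le C(d/B)^{1/3}$.*

*(iii) If $d=\infty$, then $\operatorname{Reg}\ge1/4$.* See Appendix B.5.

Case (ii) includes thresholds and linear heads on learned real-valued features.

### 4.2 COMPARISON WITH RELATED BOUNDS

Table 1: Orders of regret for $K$ algorithms, uniform $p$ and $\lambda\le B$. The first three rows are what the standard analyses give in our setting.

| Method | Episodes | Regret |
|---|---|---|
| Hold-out | $1$ | $(\lambda/B)^{1/3}$ |
| Forward validation | $B$ | $\sqrt{\lambda/B}$ |
| Label-efficient forward validation | $M\le B$ | $\sqrt{\lambda/M}$ |
| Theorem 1 (optimal) | $M\le\lambda$ | $(\lambda/M)^{1/3}B^{-1/3}+\sqrt{\lambda/B}$ |
| Theorem 1 (optimal) | $M\ge\lambda$ | $(\lambda/M)^{2/3}B^{-1/3}+\sqrt{\lambda/B}$ |

**Comparison with forward validation.** For fixed $K$, we obtain its rate with the fourth root of its number of retrainings. At that budget, the label-efficient bound is only $B^{-1/8}$.

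**Comparison with discrepancy-optimal meta-learning.** The $\mathcal Y$-discrepancy of a feature map is the largest difference between source and target error over a class of heads. Theorem 1 also holds when the loss reported on $z$ is the empirical $\mathcal Y$-discrepancy between $z$ and the model's training samples. The upper bound uses only that the loss lies in $[0,1]$. In the lower bound, every model is correct on its training domains. Viewed as a one-bit feature whose heads are the identity and negation, it has discrepancy equal to its error. Thus (2) is the tradeoff for discrepancy minimization as well.

## 5 ALGORITHM

The method learns a prior over algorithms from episodes of smaller sizes, and corrects it with a short hold-out at the current size. Let $Q(v)=\min\{k:\Pr(N\le k)\ge v\}$ for $v\in(0,1]$.

**Algorithm 1** Meta-training. Parameters: $M\le B$ and $\eta>0$.

1. Set $m=\lceil16\eta^2\rceil$, $b=\lfloor B/M\rfloor$ and $t=N-m$. If $p(t)=0$, run any episode, return any of its models and stop.
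2. Draw $v$ uniformly from $Q^{-1}(t)$. Write $v=(i-1+\rho)/M$ with $i\in[M]$ and $\rho\in(0,1]$. Put $t_j=Q((j-1+\rho)/M)$, so that $t_i=t$.
3. Let $q_1$ be uniform. For $j=1,\dots,i-1$, run an episode on $z_1,\dots,z_{t_j}$. Let $\hat r_{j,a}$ be the average loss of its $a$-th model on the next $b$ domains. Set $q_{j+1,a}\propto q_{j,a}e^{-\eta\hat r_{j,a}}$.

**Algorithm 2** Meta-test.

1. Run an episode on $z_1,\dots,z_t$.
2. Starting from $q_i$, apply (1) to the losses of this episode's models on the last $m$ domains.
3. Return a model drawn from the resulting weights.

Holding out $m$ domains costs $m/B$. By Lemma 1, it permits a learning rate of order $\sqrt m$ across episodes, so learning the prior costs only $\lambda/(M\sqrt m)$. Balancing these two terms gives the exponent $2/3$. For $M<\lambda$, a simpler variant in Appendix B.3 is optimal.

## 6 CONCLUSION

We have determined the tradeoff between episodes and regret for finite lists of black-box algorithms, and characterized the families for which episodes improve the rate. The guarantees hold in expectation over the number of source domains. The lower bounds concern meta-learners that return a trained model. Whether voting across episodes can do better is left open.

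## REFERENCES

Anonymous. Discrepancy-optimal meta-learning for domain generalization. Manuscript, n.d.

S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys*, 2010.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out. *COLT*, 1999.

S. Bobkov, A. Marsiglietti, and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. *Combinatorics, Probability and Computing*, 2022.

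N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

A. P. Dawid. Statistical theory: the prequential approach. *JRSS A*, 1984.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

D. Li, Y. Yang, Y.-Z. Song, and T. Hospedales. Learning to generalize: meta-learning for domain generalization. *AAAI*, 2018.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

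A. Maurer. Algorithmic stability and meta-learning. *JMLR*, 2005.

I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

M. Russo et al. Online learning with sublinear best-action queries. *NeurIPS*, 2024.

T. Sterkenburg and P. Grünwald. The no-free-lunch theorems of supervised learning. *Synthese*, 2021.

V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.

## A TECHNICAL TOOLS

**Proposition 1. (Exponential Weights)** (Cesa-Bianchi & Lugosi, 2006) *Let $\ell_1,\dots,\ell_T\in[0,1]^K$, let $q_1$ be uniform, and let $q_{j+1,a}\propto q_{j,a}e^{-\eta\ell_{j,a}}$. Then*

$$\sum_j\Psi_\eta(q_j,\ell_j)\le\min_a\sum_j\ell_{j,a}+\frac{\ln K}\eta .$$

*For $\eta=\sqrt{8\ln K/T}$, also $\sum_j\langle q_j,\ell_j\rangle\le\min_a\sum_j\ell_{j,a}+\sqrt{T\ln K/2}$.*

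**Proposition 2. (VC Bounds)** (Anthony & Bartlett, 1999) *Let $\mathcal G$ have VC dimension $d\ge1$, and draw $m$ i.i.d. labeled points. An empirical risk minimizer has expected excess error at most $C\sqrt{d/m}$. For fixed $g\in\mathcal G$, the supremum of $\Pr(g'\ne g)$ over all $g'\in\mathcal G$ that agree with $g$ on these points has expectation at most $Cd\ln(2m)/m$.*

**Proposition 3. (Online Covers)** (Ben-David et al., 2009) *Let $\mathcal G$ have Littlestone dimension $L<\infty$. For every $T$, there are at most $(T+1)^L$ deterministic experts, each labeling $\omega_k$ using only $\omega_1,\dots,\omega_k$, with the following property. For every $\omega_1,\dots,\omega_T$ and $g\in\mathcal G$, some expert outputs $g(\omega_1),\dots,g(\omega_T)$.*

## B PROOF OF MAIN RESULTS

### B.1 PROOF OF LEMMA 1

The update preserves total mass and nonnegativity, since $\gamma\le1/2$. We drop $r$ from the notation for $\Psi$. Let $q'$ be the result of one update from an arbitrary $q$. We claim that

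$$\mathbb E\,\Psi_x(q')\le\Psi_{x+\gamma/2}(q)\qquad\text{for }0\le x\le\sqrt m/4.\tag{3}$$

**Step 1: Changing the rate.** Let $\pi_{x,a}\propto q_ae^{-xr_a}$. Define $v(x)=\operatorname{Var}_{\pi_x}(r)$ and $H(x)=\int_0^1s\,v(sx)\,ds$. The function $\phi(x)=\ln\sum_aq_ae^{-xr_a}$ satisfies $\phi''=v$, and so

$$\mathrm{KL}(\pi_x\|q)=x\phi'(x)-\phi(x)=x^2H(x),\qquad\partial_x\Psi_x(q)=-H(x).$$

For $\delta\ge0$ we have $\pi_{x+\delta}\le e^\delta\pi_x$ coordinatewise. Hence $v(x+\delta)\le e^\delta v(x)$ and $H(x+\delta)\le e^\delta H(x)$. Since $e^{\gamma/2}\le2$,

$$\Psi_x(q)-\gamma H(x)\le\Psi_{x+\gamma/2}(q).\tag{4}$$

**Step 2: Updating the weights.** For $x>0$,

$$\Psi_x(q')=\Psi_x(q)-\frac1x\ln(1+\gamma W),\qquad W=\langle q-\pi_x,\ell\rangle .$$

Let $\tau$ be the total variation distance between $q$ and $\pi_x$. Then $|W|\le\tau\le1$. By Pinsker's inequality,

$$\mathbb EW=\frac{\mathrm{KL}(\pi_x\|q)+\mathrm{KL}(q\|\pi_x)}x\ge xH(x)+\frac{2\tau^2}x .$$

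Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $\gamma x\le2$, we obtain

$$\mathbb E\ln(1+\gamma W)\ge\gamma xH(x)+\gamma\tau^2(2/x-\gamma)\ge\gamma xH(x).$$

Thus $\mathbb E\Psi_x(q')\le\Psi_x(q)-\gamma H(x)$. This also holds at $x=0$, where $\mathbb E\langle q',r\rangle=\langle q,r\rangle-\gamma v(0)$ and $H(0)=v(0)/2$. Combining it with (4) proves (3).

Applying (3) conditionally $m$ times gives $\mathbb E\Psi_0(q^m)\le\Psi_{m\gamma/2}(q)$. Finally, $m\gamma/2=\sqrt m/4$, and $\Psi_x$ is nonincreasing in $x$. □

### B.2 PROOF OF LEMMA 2

Put $w=\lceil\nu/(4m)\rceil$. For $\nu-m<k\le\nu$,

$$\frac{\binom k{w-1}}{\binom\nu w}=\frac w\nu\prod_{l=0}^{w-2}\frac{k-l}{\nu-1-l}\ge\frac1{4m}\left(1-\frac{4m(w-1)}{3\nu}\right)\ge\frac1{6m}.\tag{5}$$

The product is empty if $w=1$. Otherwise $\nu>4m$ and every denominator exceeds $3\nu/4$, so every factor is at least $1-4m/(3\nu)>0$.

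Let $\tau^2=\binom\nu w/(6m)$. Draw independent $\xi(J)\sim\mathcal N(\mu,\tau^2)$ for all $w$-subsets $J$ of $X$. Define $V(S,x)$ as the average of $\xi(J'\cup\{x\})$ over the $(w-1)$-subsets $J'$ of $S$, plus independent centered Gaussian noise of variance $1-\tau^2/\binom{|S|}{w-1}$. This variance is nonnegative by (5).

For fixed $S$, different $x\notin S$ use disjoint collections of variables. This proves (a).

For (b), enlarge $U$ to have size $\nu$. The collection in question depends on $\mu$ only through the $\binom\nu w$ variables $\xi(J)$ with $J\subseteq U$. Their average is sufficient for $\mu$ and has law $\mathcal N(\mu,1/(6m))$. □

### B.3 PROOF OF THEOREM 1: UPPER BOUND

We may assume $\lambda\le B$. We may also assume $M\le B$, because at $M=B$ the first summand in (2) is already $O(\sqrt{\lambda/B})$.

**Step 1: Shifting the sample size.** The laws of $N-m$ and $N$ are within total variation distance $m/B$. Errors lie in $[0,1]$. At an additive cost of $m/B$, we can therefore analyze the procedure with $t\sim p$ and $N=t+m$.

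Under this law, $v$ is uniform on $(0,1]$. So $i$ is uniform on $[M]$ and independent of $\rho$. For each $\rho$, define all $M$ episodes on the infinite sequence $z_1,z_2,\dots$.

Definition 1 gives $\max p\le1/B$. The integers in $[t_j,t_{j+1}]$ carry mass greater than $1/M$, so $t_{j+1}-t_j>B/M-1$. Consequently

$$t_{j+1}-t_j\ge b\ge B/(2M).$$

Given $\rho$, both $q_j$ and the vector $r_j$ of true errors of episode $j$'s models are thus determined by $z_1,\dots,z_{t_j}$.

**Step 2: Algorithms 1 and 2.** Condition on $\rho$ and $z_1,\dots,z_{t_j}$. If $i=j$, Lemma 1 bounds the expected error of the output by $\Psi_\eta(q_j,r_j)$. Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\,\Psi_\eta(q_j,\hat r_j)\ge-\frac1\eta\ln\sum_aq_{j,a}\,\mathbb Ee^{-\eta\hat r_{j,a}}\ge\Psi_\eta(q_j,r_j)-\frac\eta{8b}.$$

Average over $j$, apply Proposition 1, and add the cost of Step 1:

$$\mathbb E\,\epsilon(\hat h)\le\mathbb E\min_a\frac1M\sum_{j=1}^M\hat r_{j,a}+\frac\lambda{\eta M}+\frac{\eta M}{4B}+\frac{16\eta^2+1}B.\tag{6}$$

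For each fixed $a$, the average $M^{-1}\sum_j\hat r_{j,a}$ has expectation $R_p(A_a)$. The choice $\eta=\min\{(\lambda B/M)^{1/3},\sqrt{\lambda B}/M\}$ therefore gives regret at most

$$C\big((\lambda/M)^{2/3}B^{-1/3}+\sqrt{\lambda/B}\big).\tag{7}$$

This bound holds for all $M$, and it proves the upper bound when $M\ge\lambda$.

**Step 3: The case $M<\lambda$.** Choose $t$, $i$ and the $t_j$ as before, but with

$$m=\min\{b,\lceil(\lambda B^2/M)^{1/3}\rceil\}.$$

Run exponential weights, tuned for $Mm$ rounds, over the pairs $(j,k)\in[M]\times[m]$ in lexicographic order. Round $(j,k)$ uses the losses of episode $j$'s models on $z_{t_j+k}$. Stop just before round $(i,k)$, with $k$ uniform on $[m]$. Return a model of episode $i$ drawn from the current weights.

Since $m\le b$, the weights and models of each round are independent of its test domain, given $\rho$. Proposition 1 and Step 1 bound the regret by

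$$\frac mB+\sqrt{\frac\lambda{2Mm}}\le C\left(\Big(\frac\lambda{MB}\Big)^{1/3}+\sqrt{\frac\lambda B}\right).\qquad\square$$

### B.4 PROOF OF THEOREM 1: LOWER BOUND

Let $D=\lfloor\log_2K\rfloor\asymp\lambda$. Index $2^D$ algorithms by $g\in\{0,1\}^D$, and let the rest be duplicates. Take integers $s,m$ with $1\le s\le\min\{D,m\}$ and $m\le B$, and take $\kappa\in(0,1]$. Suppose that either $m=B$ or $M\kappa\le\lfloor D/s\rfloor/2$. We show that

$$\operatorname{Reg}(\mathcal G_K,p,M)\ge c\min\{m/B,\ \kappa\sqrt{s/m}\}.\tag{8}$$

It suffices to bound the average regret over a random routine $F$.

**Step 1: The instance.** Let $X\subset\mathcal X$ be a large finite set with fixed labels $y(x)$, half of them zero. A domain is a point mass at $(x,y(x))$, with $x$ uniform on $X$. Identify a training tuple with the set $S$ of its distinct inputs.

Choose $N_0\ge0$ so that $\{N_0+1,\dots,N_0+B\}$ has mass at least $1/12$. Put $I=\lceil B/m\rceil$. For $i\in[I]$, *block $i$* consists of the sizes in $(N_0+(i-1)m,\,N_0+im]$.

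Fix $s$ disjoint groups of $\lfloor D/s\rfloor$ coordinates. Draw the following hidden variables independently:

- a uniform $\sigma\in\{0,1\}^D$;
- for each block $i$ and *slot* $l\in[s]$, a coordinate $c_{il}$ uniform in group $l$ and a bit $\alpha_{il}\sim\mathrm{Bernoulli}(\kappa)$.

Let $\Delta=(6m)^{-1/2}$. Given these variables, draw independent fields $V_{ilv}$, for $v\in\{0,1\}$, from Lemma 2 with

$$\nu=N_0+im,\qquad\mu=\Delta\,\alpha_{il}\,\mathbf 1[v\ne\sigma(c_{il})].$$

All models trained on $S$ are correct on $S$. For $x\notin S$ and $|S|$ in block $i$, a fair coin selects one of two rules:

1. With probability $(1-i/I)/2$ all models err at $x$, and otherwise none does.
2. Model $g$ errs at $x$ exactly when $\sum_lV_{i,l,g(c_{il})}(S,x)>0$.

For sizes below the first block, all models err at $x\notin S$ according to a common fair coin. For sizes above the last block, none errs. All coins are independent across pairs $(S,x)$.

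**Step 2: Errors.** Let $\beta_i(g)$ count the slots with $\alpha_{il}=1$ and $g(c_{il})\ne\sigma(c_{il})$. Given the hidden variables, a model $A_g(S)$ from block $i$ errs independently at the points $x\notin S$, each with probability

$$\frac{1-i/I}4+\frac12\,\Phi\!\left(\frac{\Delta\beta_i(g)}{\sqrt s}\right).\tag{9}$$

Here $\Phi$ is the standard normal distribution function.

There are at most $K(|X|+1)^{N_m}$ relevant pairs $(g,S)$. By Hoeffding's inequality and a union bound, the largest difference between a model's true error and its error probability tends to zero in expectation as $|X|\to\infty$. The probability of a repeated source also tends to zero. We may therefore use the error probabilities and condition on distinct sources, at a cost that vanishes with growing $|X|$.

At every $N$, the model $A_\sigma$ trained on all sources is optimal among the available models. It is thus enough to bound the excess over this model for each $N$ in a block $i\in[I]$.

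A model whose size lies below block $i$ has excess at least $1/(4I)$. Since $\Phi(x)\ge1/2+x/3$ on $[0,1]$ and $\Delta\sqrt s\le1$, a model $g$ from block $i$ has excess at least $\Delta\beta_i(g)/(6\sqrt s)$.

**Step 3: What the episodes reveal.** By Lemma 2(b), all episodes in block $i$ can be simulated from the coordinates $c_{il}$ and conditionally independent observations

$$Y_{lv}\sim\mathcal N\big(\alpha_{il}\mathbf 1[v\ne\sigma(c_{il})],\,1\big).$$

All episodes in an earlier block $j$ can be simulated from its *report* $(c_{jl},\alpha_{jl},\alpha_{jl}\sigma(c_{jl}))_{l\le s}$, which determines the means of its fields. Later blocks cannot be reached.

Given $\sigma$, the reports are i.i.d. and independent of block $i$. We may therefore generate $M$ reports in advance and assign the next one whenever a new earlier block is visited. Give the meta-learner all these reports, the $c_{il}$ and the $Y_{lv}$. If $m=B$, there is no earlier block and we give no reports.

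Call slot $l$ *ambiguous* if no report has $(c_{jl},\alpha_{jl})=(c_{il},1)$, and $Y_{l0},Y_{l1}\in[0,1]$. The first condition has probability at least $1/2$, by a union bound. Given the hidden variables and the reports, the second has probability $(\Phi(1)-1/2)^2>1/9$. The number $T$ of ambiguous slots thus satisfies $\mathbb ET\ge s/18$.

Different slots use disjoint coordinates. In an ambiguous slot, the only information about $(\alpha_{il},\sigma(c_{il}))$ is therefore $(Y_{l0},Y_{l1})$. Relative to $\alpha_{il}=0$, the state $(1,1-v)$ has likelihood $e^{Y_{lv}-1/2}\in[e^{-1/2},e^{1/2}]$. For both values of $v$, its posterior probability is at least $\kappa/(2e)\ge\kappa/6$. Hence $\beta_i(g)$ has posterior mean at least $\kappa T/6$ for every $g$.

Whatever the meta-learner returns, its posterior expected excess is at least

$$\min\left\{\frac1{4I},\frac{\Delta\kappa T}{36\sqrt s}\right\}\ge\frac Ts\min\left\{\frac1{4I},\frac{\Delta\kappa\sqrt s}{36}\right\}.$$

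Take expectations and average over $N$. Since $I\le2B/m$, this proves (8).

**Step 4: Parameters.** The choice $m=B$, $s=\min\{D,B\}$, $\kappa=1$ gives $c\min\{1,\sqrt{D/B}\}$. It remains to treat $D\le B$ and $M<\infty$. Put $u'=D/M\asymp u$.

- If $u'\ge1$, take $s=\lfloor u'\rfloor$, $\kappa=1/2$ and $m=\lceil(sB^2)^{1/3}\rceil$. Then $\lfloor D/s\rfloor\ge M$, and (8) gives $c(u'/B)^{1/3}$.
- If $1/B\le u'<1$, take $s=1$, $\kappa=u'/2$ and $m=\lceil(u'B)^{2/3}\rceil$. Then (8) gives $c(u'^2/B)^{1/3}$.
- If $u'<1/B$, then $(u'^2/B)^{1/3}\le\sqrt{D/B}$, so the first choice suffices. □

### B.5 PROOF OF THEOREM 2

**Upper bound in (i).** As before, assume $\Lambda\le B$ and $M\le B$. Put $m'=\lceil\sqrt{\Lambda B}\rceil\le B$. Modify Algorithms 1 and 2 by taking $t=N-m-m'$ and inserting $m'$ *probe* domains between each training prefix and its validation domains. Episode $j$ yields $m'$ probe points in $\Omega$, namely the features of the first input of each probe domain.

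Apply Proposition 3 to the concatenated probe points, of which there are at most $B^2$. The logarithm of the number of experts is at most $2\Lambda$. In episode $j$, each expert selects a member of $\mathcal G$ consistent with its labels on that episode's probes, or an arbitrary member if there is none. All experts use the same selection rule, which depends only on those probes and labels.

Treat the experts as the candidate algorithms. Given $\rho$, their models and weights in episode $j$ are determined by the first $t_j+m'$ domains. So (6) holds with $\lambda=2\Lambda$ and an extra term $m'/B$.

Fix $g\in\mathcal G$. Let $g_j$ be the member selected from the labels of $g$ on episode $j$'s probes. On every sample path, some expert selects $g_j$ for all $j$. Each $g_j$ is determined before its validation domains are drawn. By Proposition 2 and $d\le L$, the first term of (6) is therefore at most

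$$R_p(A_g)+Cd\ln(2m')/m'\le R_p(A_g)+C\sqrt{\Lambda/B}.$$

Choosing $\eta$ as in (7) completes the bound.

**Upper bound in (ii).** Train once on the first $N-m$ domains. Minimize empirical error over $\mathcal G$ using one example from each remaining domain. If $N\le m$, return any model. Step 1 of B.3 and Proposition 2 give regret at most $m/B+C\sqrt{d/m}$. Take $m=\lceil(dB^2)^{1/3}\rceil$.

**Lower bounds in (i) and (ii).** In a shattered tree of depth at least three, let $\omega^0$ be the root and $\omega^1$ its $0$-child. The class

$$\mathcal G'=\{g\in\mathcal G:g(\omega^0)=0,\ g(\omega^1)=1\}$$

shatters the subtree below the path $(0,1)$.

We repeat B.4 with one slot. Block $i$ now has a point $\omega_i$ of this subtree and a secret bit $\sigma_i$, both specified below. Its two fields $V_{iv}$ have means $\Delta\alpha_i\mathbf 1[v\ne\sigma_i]$.

Wherever B.4 declares all models correct, set $F_S(x)=\omega^{y(x)}$. Wherever it declares all models wrong, set $F_S(x)=\omega^{1-y(x)}$. Replace rule 2 by

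$$F_S(x)=\begin{cases}\omega_i&\text{if }V_{i,1-y(x)}(S,x)>0,\\ \omega^{y(x)}&\text{otherwise.}\end{cases}$$

For $g\in\mathcal G'$, the error (9), averaged over the two labels, becomes

$$\frac{1-i/I}4+\frac14\,\Phi\big(\Delta\alpha_i\mathbf 1[g(\omega_i)\ne\sigma_i]\big).$$

The feature $\omega^y$ carries label $y$ at least as often as label $1-y$. So no $g\notin\mathcal G'$ improves on a member of $\mathcal G'$ with the same value at $\omega_i$. Each $F_S$ takes at most three values, so the union bound of Step 2 still applies. Steps 2 and 3 then carry over, with the excess within the current block halved.

For (i), let every $\omega_i$ be the root of the subtree, and let all $\sigma_i$ equal one uniform bit. This is B.4 with $D=1$, and Step 4 gives the claim.

For (ii), take $m=\lceil B^{2/3}\rceil$, $\kappa=1$ and a subtree of depth $I$. Let the $\sigma_i$ be independent and uniform, and let $\omega_i$ be the node reached along $\sigma_1,\dots,\sigma_{i-1}$. By shattering, a single $g^*\in\mathcal G'$ satisfies $g^*(\omega_i)=\sigma_i$ for all $i$, and it serves as the comparator.

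When $N$ lies in block $i$, reveal $\sigma_1,\dots,\sigma_{i-1}$ in place of the reports. These bits determine $\omega_i$ and allow every episode in earlier blocks to be simulated, while $\sigma_i$ remains uniform. Step 3 thus applies for any $M$, with the slot ambiguous whenever both observations lie in $[0,1]$. The regret is at least $c\min\{m/B,m^{-1/2}\}$, which is of order $B^{-1/3}$.

**Case (iii).** Let $F$ ignore $S$ and map a set $X$ of $2N_m$ inputs bijectively onto a shattered set. Label $X$ uniformly at random and use uniformly drawn point-mass domains. Some $A_g$ has zero error. At least half of $X$ is unseen, and on each unseen point any meta-learner errs with probability $1/2$. Its regret is at least $1/4$. □
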